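# Exploration Divides the Dimension: Regret and Honest Inference in Sparse Gaussian Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how short honest online confidence intervals can be in a sparse structured bandit that needs no exploration for low regret. The contexts are standard Gaussian, and the actions form any compact set of unit vectors with Gaussian width $w\in[1/2,c_0\sqrt d]$. In each round, an interval must cover the mean reward of a reference action, on average over the context and uniformly over $k$-sparse parameters of norm about one. At unit $s$-sparse parameters, policies that spend extra regret of order $r$ per round have optimal cumulative squared length of order
$$k\log\Big(1+\frac1k\sqrt{\frac d{1+wr}}\Big)\log T.$$
This holds when $2s\le k$, $r\le w/4$, $s^2(1+wr)\le d$, and $T$ exceeds a polynomial burn-in. The lower bound holds at every such parameter and allows arbitrary adaptivity. When $k=2s$ and $sw$ is polynomially smaller than $\sqrt d$, honest per-round bounds on the regret must sum to order $ws\log d\log T$, although regret $O(ws(\log d+\log T))$ is attainable.

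## 1 Introduction

In a structured bandit, all actions carry information about one shared parameter. Li, Chen, Cai and Jordan (2020), henceforth LCCJ, use this property to dispense with exploration in high dimensions. For an $s$-sparse parameter in $\mathbb R^d$, they bound the regret of a greedy phased policy by $O(s\log d\log T)$ under a margin condition, and they state a lower bound of the same order. They also report a confidence interval for the predicted response in each round.

We ask how far such online inference can be improved, and whether exploration is unnecessary for it too. Consider an agent who has already found every relevant covariate. Her regret no longer depends on $d$. Her intervals still do, because she must rule out weak covariates that she might have missed. She can sharpen this check by tilting her actions toward the most suspicious direction, at a cost in regret.

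We quantify this trade-off in a Gaussian model, through the function
$$\psi(k,D)=k\log\big(1+\sqrt D/k\big).$$
Our main result is a lower bound. Let $w\in[1/2,c_0\sqrt d]$ be the Gaussian width of the action set, and suppose that the intervals are valid for $k$-sparse parameters. At any unit $k/2$-sparse parameter, a policy with regret $R(t)$ has, after a burn-in, expected squared length at least of order
$$\frac1t\,\psi\Big(k,\frac d{1+wR(t)/t}\Big).$$
Second, we give a phased algorithm that attains the resulting cumulative bound, provided the true sparsity is at most the square root of this reduced dimension. Third, we prove a lower bound for sub-Gaussian contexts and smooth links, which covers dynamic pricing.

These results have two consequences for LCCJ. With a fixed number of Gaussian arms and $s\le d^{1/2-\alpha}$ for some $\alpha>0$, their rate $s\log d\log T$ can be improved for regret, but it is exact for honest inference and for the regret that can be certified. Also, exploration can improve inference by a polynomial factor. If sparsity is not assumed in the coverage guarantee, every policy with sublinear regret eventually has squared length at least of order $\sqrt d/t$. When $w\asymp\sqrt d$, giving up a small fixed fraction of the reward reduces this to $O(s/t)$.

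### 1.1 Related works

Liu and Song (2025) showed that the minimax cumulative error of sparse sequential regression is of order $s(\log d+\log T)$. They obtained the same rate, up to a factor $\log s$, for bandits with arm-specific parameters. The point is that one parameter cannot be least favorable at all times; the proof of Theorem 4.2 of LCCJ exchanges the sum over time with the supremum over parameters. Our regret bound uses the thresholding idea of Liu and Song, and we claim no novelty for the additive rate.

For non-adaptive designs, $\psi(k,d)$ is the classical rate of sparse detection (Baraud, 2002; Ingster et al., 2010). Nickl and van de Geer (2013) and Cai and Guo (2018) used detection bounds to limit the adaptivity of confidence sets, and we use the same reduction. Their second-moment calculations require a design chosen independently of the responses.

Arias-Castro (2012) and Castro (2014) prove detection bounds for adaptive measurements under a constraint on total energy. Such a constraint alone does not yield the factor $\psi$. Kong et al. (2020) prove a $\sqrt d$ lower bound, up to logarithms, for adaptively estimating the optimal value with dense arm-specific parameters. In their model adaptivity gains at most logarithmic factors. Our algorithm screens first and then measures again, an idea from distilled sensing (Haupt et al., 2011).

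Simchi-Levi and Wang (2023) and Ma et al. (2026) establish regret–inference trade-offs in which learning the target requires suboptimal play. In their parametric models the error scales as $R^{-1/2}$. For a coefficient in a sparse bandit with diverse covariates, Duan et al. (2024) obtain low regret and root-$T$ inference together. We find a trade-off for predicted rewards even with Gaussian covariates. Per-round bounds on suboptimality, called policy certificates, were introduced by Dann et al. (2019).

## 2 Gaussian Structured Bandits

Throughout, $c,C,c_0,C_1,\dots$ are positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $\bar u=u/\|u\|$.

Let $\mathcal A$ be a compact set of unit vectors in $\mathbb R^K$. Define
$$h(g)=\max_{a\in\mathcal A}a^\top g,\qquad w=\mathbb E\,h(g),\quad g\sim N(0,I_K).$$
In round $t$ the agent sees a fresh matrix $X_t\in\mathbb R^{K\times d}$ with independent $N(0,1)$ entries. She chooses $a_t\in\mathcal A$ and receives
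$$y_t=x_t^\top\beta+\varepsilon_t,\qquad x_t=X_t^\top a_t,\tag{1}$$
with independent $N(0,1)$ noise. Every fixed action has an $N(0,I_d)$ feature, so all fixed actions are equally informative.

**Contextual bandits.** The set $\mathcal A=\{e_1,\dots,e_K\}$, $K\ge2$, gives the model of Section 6.2 of LCCJ. Here $w\ge1/\sqrt\pi$ and $w\asymp\sqrt{\log K}$.

**Combinatorial actions.** The set $\mathcal A=\{\pm K^{-1/2}\}^K$ describes $K$ binary decisions with one aggregate response. Here $w=\sqrt{2K/\pi}$.

The history $\mathcal H_t$ consists of the agent's random seed and $(X_i,y_i)_{i\le t}$. A policy makes $a_t$ a function of $(\mathcal H_{t-1},X_t)$. We write $\mathbb E_t$ for integration over $X_t$ with $\mathcal H_{t-1}$ fixed; this operation does not depend on $\beta$. The suboptimality of the current rule and the regret are
$$\Delta_t(\beta)=w\|\beta\|-\mathbb E_t[x_t]^\top\beta\ge0,\qquad R_\beta(T)=\mathbb E_\beta\sum_{t\le T}\Delta_t(\beta).$$
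Note that $\|\mathbb E_tx_t\|\le w$.

### 2.1 Honest online inference

Consider the parameter spaces
$$\Theta_k=\{\|\beta\|_0\le k,\ \tfrac12\le\|\beta\|\le2\},\qquad \Omega_s=\{\|\beta\|_0\le s,\ \|\beta\|=1\}.$$
Fix a reference action $a^\circ\in\mathcal A$ and put $z_t=X_t^\top a^\circ$.

**Definition 2.1 (Honesty).** Intervals $I_t$, computed from $(\mathcal H_{t-1},X_t)$, are *$k$-honest* if
$$\mathbb P_\beta(z_t^\top\beta\in I_t)\ge0.95\quad\text{for all }t\text{ and all }\beta\in\Theta_k.$$
Certificates $U_t\ge0$, computed from $\mathcal H_{t-1}$, are *$k$-honest* if $\mathbb P_\beta(\Delta_t(\beta)\le U_t)\ge0.95$ for all $t$ and all $\beta\in\Theta_k$.

Taking $k=d$ means that validity does not rely on sparsity. We measure precision by
$$\mathcal L_\beta(T)=\sum_{t\le T}\mathbb E_\beta|I_t|^2 .$$

**Remark 1.** Our coverage is averaged over the new context. The lower bounds therefore also apply to intervals with conditional coverage, but the upper bound does not provide such coverage. LCCJ aim at asymptotic conditional coverage. By their Lemma 8.5, their squared lengths are at least of order $\|z_t\|^2/t\approx d/t$.

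We use several elementary properties of $\psi$. It increases in both arguments, $\psi(k,D)/k$ decreases in $k$, and multiplying $D$ by a constant changes $\psi$ by at most a constant factor. Moreover,
$$(\log2)\min(k,\sqrt D)\le\psi(k,D)\le\sqrt D .$$

## 3 An algorithm with adjustable exploration

To *play* a vector $u\neq0$ means to choose $a_t$ maximizing $a^\top X_tu$, with ties broken as a function of $X_tu$. For a unit vector $u$, let $P_u=I-uu^\top$. The routine $\mathrm{Est}(u,n)$ plays $u$ for $2n$ rounds and, numbering these rounds from one, returns
$$\frac1n\sum_{i=1}^n\Big\{\frac{y_{2i}}w\,u+(y_{2i}-y_{2i-1})P_ux_{2i}\Big\}.$$

Each episode computes a new estimate, guesses the direction of its error, and measures the error along that direction. Only the last step explores. The constants $A\ge1$ and $C_2$ are fixed in Section 7.1.

**Algorithm 1.** *Input:* $k$ and an exploration rate $r\in[0,w/4]$.

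Set
$$\eta=\sqrt{r/w},\quad \Gamma=1+wr,\quad D=d/\Gamma,\quad L=A\log d,\quad \tau^2=A\max\{\log(D/k^2),0\}.$$
Let $\widehat\beta_0$ be the first coordinate vector and $\widehat\rho_0=3$. For $e=0,1,\dots$, put $n=n_e=2^e\lceil L\rceil$ and $u=\widehat\beta_e/\|\widehat\beta_e\|$, and run the following $6n$ rounds.

1. *Estimate.* Run $\mathrm{Est}(u,n)$ and set to zero all entries of magnitude at most $\sqrt{L/n}$. Let $\widehat\beta_{e+1}$ be a point of $\Theta_k$ nearest to the result.
2. *Propose.* Run $\mathrm{Est}(u,n)$ again to obtain $\widetilde\beta$. Soft-threshold $\sqrt n(\widetilde\beta-\widehat\beta_{e+1})$ at level $\tau$ to obtain $V$. Put $v=\bar V$, or $v=u$ if $V=0$.
3. *Measure.* If $w\eta\le1$, let $\widehat\gamma=v^\top\mathrm{Est}(u,n)$. Otherwise play each of $u_\pm=u\pm\eta v$ for $n$ rounds. With $Y_\pm$ the average responses, let
$$\widehat\gamma=\frac{\|u_+\|Y_+-\|u_-\|Y_-}{2w\eta}.$$

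At the end of the episode, set
$$S=\sqrt n\,\|V\|\,(\widehat\gamma-v^\top\widehat\beta_{e+1}),\qquad \widehat\rho_{e+1}^{\,2}=\frac{2\max(S,0)+C_2\psi(k,D)}n .$$

*Output in each round of episode $e$:*
$$I_t=[z_t^\top\widehat\beta_e-3\widehat\rho_e,\ z_t^\top\widehat\beta_e+3\widehat\rho_e],\qquad U_t=32w\widehat\rho_e^{\,2}+8r.$$

The nearest point in step 1 is found by keeping the $k$ largest entries and rescaling. The algorithm needs neither $T$ nor the true sparsity, and it is exploration-free when $r=0$.

## 4 Regret and length analysis

**Condition 4.1.** $2\le k\le d$ and $1/2\le w\le c_0\sqrt d$, where $c_0$ is a sufficiently small universal constant.

**Theorem 4.1 (Upper bound).** Under Condition 4.1, the intervals and certificates of Algorithm 1 are $k$-honest. For every $\beta\in\Theta_k$ with $\|\beta\|_0\le s$, all $t\ge1$ and all $T\ge2$,
$$R_\beta(t)\le C_1ws\log(dt)+8rt,\tag{2}$$
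$$\mathcal L_\beta(T)\le Cs\log(dT)+C\,\psi\Big(k,\frac d{1+wr}\Big)\log T.\tag{3}$$
Moreover, $U_t\le w|I_t|^2+8r$.

### 4.1 Minimax optimality

**Theorem 4.2 (Lower bound).** Assume Condition 4.1 and $2s\le k$. Take any policy, any $\beta\in\Omega_s$ and any $t\ge w^4$. Put
$$\Gamma_t=1+\frac{wR_\beta(t)}t,\qquad \ell_t=\min\Big\{\frac{\psi(k,d/\Gamma_t)}t,\ \frac1{w^2\sqrt t}\Big\}.$$
Then all $k$-honest intervals satisfy $\mathbb E_\beta|I_t|^2\ge c\,\ell_t$, and all $k$-honest certificates satisfy $\mathbb E_\beta U_t\ge c\,w\,\ell_t$.

Only the regret at $\beta$ itself enters the bound. The bound holds at the same $\beta$ in all rounds, so it can be summed over $t$. Define
$$T_0=\{4w^2\psi(k,d)\}^3 .$$
For $K$ arms, $T_0\le C(k\log d\log K)^3$, which can be far smaller than $d$.

**Corollary 4.1 (The frontier).** Assume Condition 4.1, $2s\le k$, $0\le r\le w/4$, $s^2(1+wr)\le d$ and $T\ge T_0$. Let $\beta\in\Omega_s$. If a policy satisfies (2) at $\beta$ for all $t\le T$, then any $k$-honest intervals have
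$$\mathcal L_\beta(T)\ge c\,\psi\Big(k,\frac d{1+wr}\Big)\log T .$$
Algorithm 1 attains this bound up to a constant, simultaneously for all $\beta\in\Omega_s$.

For $k=d$ the frontier is $\sqrt{d/(1+wr)}\,\log T$. Once $wr\ge1$, lengths therefore decrease as the fourth root of the regret.

**Example.** Take $k=d$ and combinatorial actions with $K=\lfloor c_0^2d\rfloor$. By Theorem 4.2, every policy with $R_\beta(t)=o(t)$ at some $\beta\in\Omega_s$, $s\le d/2$, has
$$\liminf_{T\to\infty}\mathcal L_\beta(T)/\log T\ge c\sqrt d .$$
Algorithm 1 with $r=\varrho w$, $0<\varrho\le1/4$, loses at most a fraction $8\varrho$ of the optimal reward in the long run. It achieves $\mathcal L_\beta(T)\le Cs\log(dT)+C\varrho^{-1/2}\log T$, and its intervals remain valid for dense parameters.

### 4.2 Corollary for certified regret

**Corollary 4.2.** Assume Condition 4.1 with $k=2s$. Suppose that $sw\le d^{1/2-\alpha}$ for some $\alpha>0$ and that $T\ge T_0$. For every policy and every $\beta\in\Omega_s$, $k$-honest intervals and certificates satisfy
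$$\mathcal L_\beta(T)\ge c_\alpha\,s\log d\log T,\qquad \sum_{t\le T}\mathbb E_\beta U_t\ge c_\alpha\,ws\log d\log T,$$
where $c_\alpha>0$ depends only on $\alpha$. Algorithm 1 with $r=0$ attains both rates uniformly over $\Theta_k$, with regret at most $Cws(\log d+\log T)$.

## 5 General contexts and dynamic pricing

Now let the $X_t$ be i.i.d. $K\times d$ matrices, $K\ge1$, in which each row $z$ satisfies $\mathbb Ee^{u^\top z}\le e^{\|u\|^2/2}$ for all $u$. The rows may be dependent. An action selects a row $x_t$ and may include further decisions, such as a price. The response is
$$y_t=f(a_t,x_t^\top\beta)+\varepsilon_t,\qquad\varepsilon_t\sim N(0,1),$$
where the first two derivatives of $f(a,\cdot)$ are bounded by one in absolute value. Let $z_t$ be the first row of $X_t$.

**Theorem 5.1.** Suppose that $\mathbb P(|z_t^\top u|\le c_*)\le0.05$ for all unit $u$, that $\log(eK)\le c_0^2d$, and that $2s\le k\le d$. For every policy, $\beta\in\Omega_s$ and $t\ge\log^2(eK)$, $k$-honest intervals satisfy
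$$\mathbb E_\beta|I_t|^2\ge c\,c_*^2\min\Big\{\frac{\psi(k,d/\log(eK))}t,\ \frac1{\sqrt t\,\log(eK)}\Big\}.$$
If $\mathbb P(\min_i|(X_tu)_i|\le c_*)\le0.05$ for all unit $u$, the same bound holds when the target is the played index $x_t^\top\beta$.

The case $K=1$ includes pricing with logistic demand and Gaussian contexts, as in Section 6.1 of LCCJ. The theorem also covers bounded contexts, such as independent uniform entries on $[-1,1]$.

## 6 Summary

In the Gaussian model, and in the range of Corollary 4.1, spending regret $r$ per round has the same effect on honest inference as dividing the dimension by $1+wr$. Our upper bound uses the known isotropic law of the contexts. We have not determined the frontier when $s^2(1+wr)>d$ or $T<T_0$.

## 7 Proof

The function $h$ is 1-Lipschitz. By Gaussian concentration, $h(g)-w$ is sub-Gaussian with variance proxy one.

### 7.1 Proof of Theorem 4.1

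If a unit vector $u$ is played, then $a_t$ depends only on $X_tu$, which is independent of $X_tP_u$. Hence
$$x_t=h(X_tu)\,u+P_ux_t,\qquad P_ux_t\sim N(0,P_u)\text{ independent of }X_tu.\tag{4}$$
For $\beta\in\Theta_k$, it follows that $y_t-w\,u^\top\beta$ is centered with sub-Gaussian norm at most $C$. It also follows that
$$\Delta_t(\beta)=\tfrac12w\|\beta\|\,\|u-\bar\beta\|^2.\tag{5}$$

**Lemma 7.1.** Let $\beta\in\Theta_k$ and $\xi=\sqrt n(\mathrm{Est}(u,n)-\beta)$. There is a universal $A\ge1$ such that, for all unit $v$ and $0\le z\le\sqrt n$,
$$\mathbb E\big[(v^\top\xi)^2\,\mathbb 1\{|v^\top\xi|>z\}\big]\le Ce^{-z^2/A}.$$

*Proof.* By (4), the summands of $\mathrm{Est}$ are i.i.d. with mean $uu^\top\beta+P_u\beta=\beta$. Since $w\ge1/2$, their centered projections on $v$ have sub-exponential norm at most $C$. Bernstein's inequality gives
$$\mathbb P(|v^\top\xi|>z)\le2e^{-c\min(z^2,z\sqrt n)}\quad\text{for all }z\ge0.$$
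In particular $\mathbb E(v^\top\xi)^4\le C$, and Cauchy–Schwarz gives the claim. ∎

Write $\psi=\psi(k,D)$. Condition 4.1 gives $\psi\ge1$.

**Lemma 7.2.** If $C_2$ is large enough, then for every $e\ge0$,
$$\mathbb P_\beta(\|\widehat\beta_{e+1}-\beta\|\le\widehat\rho_{e+1})\ge0.99,\qquad \mathbb E\widehat\rho_{e+1}^{\,2}\le C\,\mathbb E\|\widehat\beta_{e+1}-\beta\|^2+C\psi/n_e .$$

*Proof.* Condition on the history through step 1. The vector $\theta=\sqrt n(\beta-\widehat\beta_{e+1})$ is then fixed and $2k$-sparse. The vector $V$ is the soft-thresholding of $\theta+\xi$, with $\xi$ as in Lemma 7.1. Therefore
$$\big|V^\top\theta-\|\theta\|^2\big|\le|\xi^\top\theta|+\tau\sqrt{2k}\,\|\theta\|.$$
Also $|V_j|\le|\theta_j|+(|\xi_j|-\tau)_+$. Since $\tau^2\le L\le n$, Lemma 7.1 gives
$$\mathbb E\|V\|^2\le2\|\theta\|^2+Cde^{-\tau^2/A}=2\|\theta\|^2+C\,\Gamma\min(D,k^2).$$

Given the history through step 2, $\widehat\gamma$ is unbiased for $v^\top\beta$ by (4). Its variance is at most $C/n$ in the first case of step 3 and $C/(nw^2\eta^2)$ in the second. Since $\Gamma=1+w^2\eta^2$, it is at most $C/(n\Gamma)$ in both cases. Thus
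$$\mathbb E(S-V^\top\theta)^2\le C\,\mathbb E\|V\|^2/\Gamma .$$
Using $k\tau^2\le2A\psi$ and $\min(k,\sqrt D)\le2\psi$, we obtain
$$\mathbb E\big|S-\|\theta\|^2\big|\le C(\sqrt\psi\,\|\theta\|+\psi).$$
This proves the second claim. For $C_2$ large, Markov's inequality gives $|S-\|\theta\|^2|\le(\|\theta\|^2+C_2\psi)/2$ with probability at least $0.99$. On that event $\|\theta\|^2\le2S+C_2\psi$, which proves the first claim. ∎

*Proof of Theorem 4.1.* By (5) and the inequality $\|\bar a-\bar b\|\le2\|a-b\|/\|b\|$, every round of episode $e$ has
$$\Delta_t(\beta)\le w(4\|\widehat\beta_e-\beta\|+2\eta)^2\le32w\|\widehat\beta_e-\beta\|^2+8r.\tag{6}$$
Given $\mathcal H_{t-1}$, the error $z_t^\top(\widehat\beta_e-\beta)$ is $N(0,\|\widehat\beta_e-\beta\|^2)$. Honesty of both outputs follows from Lemma 7.2 and $\|\widehat\beta_0-\beta\|\le3$.

Now consider the thresholded vector in step 1. By Lemma 7.1, the coordinates with $\beta_j=0$ contribute at most $Cde^{-L/A}/n=C/n$ to its mean squared error. Any other coordinate has squared error at most
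$$4\xi_j^2/n+\beta_j^2\,\mathbb 1\{n\beta_j^2\le4L\}.$$
Indeed, a coordinate with $n\beta_j^2>4L$ is set to zero only if $|\xi_j|\ge\sqrt n|\beta_j|/2$. Passing to a nearest point of $\Theta_k$ at most doubles the distance to $\beta$.

All rounds of episode $e+1$ satisfy $t\le24n_e$. Hence, in any round $t$ of an episode $e\ge1$,
$$\mathbb E\|\widehat\beta_e-\beta\|^2\le C\Big(\frac st+B_t\Big),\qquad \mathbb E|I_t|^2\le C\Big(\frac{s+\psi}t+B_t\Big),$$
where $B_t=\sum_j\beta_j^2\,\mathbb 1\{t\beta_j^2\le96L\}$. These bounds also hold in episode $0$, where $t\le12L$ and so $B_t=\|\beta\|^2\ge1/4$.

Since $\sum_tB_t\le96sL$, summing over $t$ and using (6) gives (2) and (3). The last claim follows from $|I_t|^2=36\widehat\rho_e^{\,2}$. ∎

### 7.2 Lemmas for the lower bounds

The first lemma bounds the design energy that a given amount of regret can buy. Its proof uses the comparison process of Chevet and Gordon (see Gordon, 1985).

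**Lemma 7.3.** In model (1), let $\|\beta\|=1$, and let $P$ be an orthogonal projection of rank $q$ with $P\beta=0$. For every policy and every history,
$$\mathbb E_t\|Px_t\|^2\le8q+4w\Delta_t(\beta).$$

*Proof.* Assume $q\ge1$, and let $v$ range over the image of $P$. Since $\|Px\|^2/(4w)=\sup_v\{v^\top x-w\|v\|^2\}$,
$$\mathbb E_t\Big[x_t^\top\beta+\frac{\|Px_t\|^2}{4w}\Big]\le\mathbb E\sup_{a,v}\{a^\top X_t(\beta+v)-w\|v\|^2\}.\tag{7}$$

We use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005). If two Gaussian vectors have equal means, and every increment of the first has variance at most that of the corresponding increment of the second, then the expected maximum of the first is at most that of the second. It extends to our index set by monotone convergence.

Compare $a^\top X_tu$ with $\|u\|a^\top g+u^\top g'$, where $g,g'$ are independent standard Gaussian vectors. Between $(a,u)$ and $(a',u')$, the increment variance of the second process exceeds that of the first by
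$$(\|u\|-\|u'\|)^2+2(1-a^\top a')(\|u\|\|u'\|-u^\top u')\ge0 .$$
So the right side of (7) is at most
$$\mathbb E\sup_v\big\{\sqrt{1+\|v\|^2}\,h(g)+(\beta+v)^\top g'-w\|v\|^2\big\}.$$
We have
$$\sqrt{1+\|v\|^2}\,h(g)\le h(g)+\tfrac12w\|v\|^2+\|v\|\,|h(g)-w|.$$
Maximizing over $\|v\|$ therefore bounds the expectation by
$$w+\frac{\mathbb E(|h(g)-w|+\|Pg'\|)^2}{2w}\le w+\frac{(1+\sqrt q)^2}{2w}\le w+\frac{2q}w .$$
Substituting $\mathbb E_t[x_t]^\top\beta=w-\Delta_t(\beta)$ in (7) finishes the proof. ∎

**Lemma 7.4.** If $Z$ is independent of $\varepsilon\sim N(0,1)$, then
$$\mathrm{KL}\big(\mathrm{Law}(Z+\varepsilon)\,\|\,N(0,1)\big)\le C\{(\mathbb EZ)^2+\mathbb EZ^4\}.$$

*Proof.* By convexity, the divergence is at most $\mathbb EZ^2/2$. If $\mathbb P(|Z|>1)\ge1/2$, then $\mathbb EZ^2\le1+\mathbb EZ^4\le3\mathbb EZ^4$, and we are done.

Otherwise, let $Z_0,Z_0'$ be independent with the law of $Z$ given $|Z|\le1$. Convexity and $\mathrm{KL}\le\chi^2$ bound the divergence by
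$$\mathbb Ee^{Z_0Z_0'}-1+\tfrac12\mathbb E[Z^2\mathbb 1\{|Z|>1\}]\le(\mathbb EZ_0)^2+(\mathbb EZ_0^2)^2+\mathbb EZ^4 .$$
Finally, $|\mathbb EZ_0|\le2|\mathbb EZ|+2\mathbb EZ^2$, $\mathbb EZ_0^2\le2\mathbb EZ^2$, and $(\mathbb EZ^2)^2\le\mathbb EZ^4$. ∎

The next lemma is the main step. It concerns any experiment with i.i.d. contexts and responses $y_t=f_t(x_t^\top\beta)+\varepsilon_t$. Here $x_t$ and $f_t$ are determined by $(\mathcal H_{t-1},X_t)$, and $|f_t'|,|f_t''|\le1$.

Fix $\beta$, and let $J=\{j:\beta_j=0\}$ have size at least $d/2$. For $1\le m\le|J|/2$ and $b>0$, put $p=m/|J|$. Let $\Pi$ be the law of a vector $\delta$ supported on $J$ whose coordinates there are independent, equal to $\pm b$ with probability $p/2$ each and to zero otherwise. Let $\mathbb P_\Pi=\int\mathbb P_{\beta+\delta}\,d\Pi(\delta)$, regarded as a law of $\mathcal H_n$, and put $\lambda=nb^2$.

**Lemma 7.5.** Let $\nu,G\ge1$. Suppose that the following hold on every history, for $t\le n$.

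(a) $\mathbb E_t\exp\{(x_t^\top u)^2/\nu^2\}\le2$ for all unit $u$.

(b) There are $\mathcal H_{t-1}$-measurable $G_t\ge0$ with $\sum_{t\le n}G_t\le nG$ such that $\mathbb E_t\|Px_t\|^2\le8\,\mathrm{rank}(P)+G_t$ for all orthogonal projections $P$ onto subspaces of $\mathbb R^J$.

If $b^2\nu^4\le c_1$ for a small universal $c_1$, then
$$\mathrm{TV}(\mathbb P_\Pi,\mathbb P_\beta)\le C\sqrt{\frac{Gm^2e^{11\lambda}}d}+C\,\frac{\nu^2m\lambda}{\sqrt n}.$$

*Proof.* We introduce an auxiliary experiment in which a coordinate of $\delta$ is switched off once the policy has examined it too heavily.

Let $\omega_{tj}=(\mathbb E_tx_{tj}^2-8)_+$. Applying (b) to the coordinates with $\omega_{tj}>0$ gives $\sum_{j\in J}\omega_{tj}\le G_t$. Call $j\in J$ *light at time $t$* if $\sum_{i\le t}\omega_{ij}\le n$. This property is determined by $\mathcal H_{t-1}$.

Let $\widetilde x_t$ agree with $x_t$ on the light coordinates and vanish elsewhere. Let $\mathcal N\subset J$ be the set of coordinates that are not light at time $n$. On every history,
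$$|\mathcal N|\le G,\qquad\sum_{t\le n}\mathbb E_t\widetilde x_{tj}^2\le9n.\tag{8}$$
Let $\mathbb Q$ be the joint law of $\delta\sim\Pi$ and the history when the same policy receives the responses
$$y_t=f_t(x_t^\top\beta+\widetilde x_t^\top\delta)+\varepsilon_t .$$
Write $\mathbb Q_\Pi$ for the marginal law of the history. Put $\pi_j=\mathbb Q(\delta_j\ne0\mid\mathcal H_n)$ and $W=\sum_{j\in J}\mathbb E_{\mathbb Q}\pi_j^2$.

*(i) The posterior stays diffuse.* Fix $j$ and condition on the other coordinates $\delta_{-j}$. Let $\Lambda_t^\pm$ be the likelihood ratio of $\mathcal H_t$ for $\delta_j=\pm b$ against $\delta_j=0$. Let $\mathbb E^0$ denote expectation when $\delta_j=0$.

Changing $\delta_j$ from $0$ to $\pm b$ shifts the mean of $y_t$ by at most $b|\widetilde x_{tj}|$. Hence
$$\mathbb E^0\big[(\Lambda_t^\pm/\Lambda_{t-1}^\pm)^2\mid\mathcal H_{t-1}\big]\le\mathbb E_te^{b^2\widetilde x_{tj}^2}\le1+b^2\mathbb E_t\widetilde x_{tj}^2+Cb^4\nu^4\le e^{b^2(\mathbb E_t\widetilde x_{tj}^2+1)} .$$
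Here we used $e^x\le1+x+x^2e^x$ for $x\ge0$, condition (a), and $b^2\nu^4\le c_1$. It follows that
$$(\Lambda_t^\pm)^2\exp\Big\{-b^2\sum_{i\le t}(\mathbb E_i\widetilde x_{ij}^2+1)\Big\}$$
is a supermartingale. By (8), $\mathbb E^0(\Lambda_n^\pm)^2\le e^{10\lambda}$.

Let $\Lambda=(\Lambda_n^++\Lambda_n^-)/2$. Given $\delta_{-j}$, the history has likelihood ratio $1-p+p\Lambda$ against $\delta_j=0$. The posterior probability of $\delta_j\neq0$ is $p\Lambda/(1-p+p\Lambda)$, so its second moment is
$$\mathbb E^0\frac{p^2\Lambda^2}{1-p+p\Lambda}\le2p^2e^{10\lambda}.$$
By Jensen's inequality, the same bound holds for $\mathbb E_{\mathbb Q}\pi_j^2$. Thus
$$W\le4m^2e^{10\lambda}/d.\tag{9}$$

*(ii) Switching off rarely matters.* Run the true and auxiliary experiments with the same $\delta$, seed, contexts and noise. They coincide unless, in the auxiliary run, $\mathcal N$ meets the support of $\delta$. Since $\mathcal N$ is $\mathcal H_n$-measurable, (8) and Cauchy–Schwarz give
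$$\mathrm{TV}(\mathbb P_\Pi,\mathbb Q_\Pi)\le\mathbb E_{\mathbb Q}\sum_{j\in\mathcal N}\pi_j\le\sqrt{GW}.\tag{10}$$

*(iii) The auxiliary mixture is close to $\mathbb P_\beta$.* Put
$$M_t=\mathbb E_{\mathbb Q}[\delta\mid\mathcal H_t],\qquad Z_t=f_t(x_t^\top\beta+\widetilde x_t^\top\delta)-f_t(x_t^\top\beta).$$
Then $|Z_t|\le|\widetilde x_t^\top\delta|$. The context $X_t$ is independent of $(\delta,\mathcal H_{t-1})$, so Taylor's formula gives
$$\big|\mathbb E_{\mathbb Q}[Z_t\mid\mathcal H_{t-1},X_t]\big|\le|\widetilde x_t^\top M_{t-1}|+\mathbb E_{\mathbb Q}[(\widetilde x_t^\top\delta)^2\mid\mathcal H_{t-1},X_t].$$
By the chain rule and Lemma 7.4,
$$\mathrm{KL}(\mathbb Q_\Pi\|\mathbb P_\beta)\le C\sum_{t\le n}\mathbb E_{\mathbb Q}\big[(\widetilde x_t^\top M_{t-1})^2+(\widetilde x_t^\top\delta)^4\big].$$

Apply (b) to the line spanned by the light part of $M_{t-1}$. This gives $\mathbb E_t(\widetilde x_t^\top M_{t-1})^2\le(8+G_t)\|M_{t-1}\|^2$. Since $|M_{nj}|\le b\pi_j$, Doob's inequality yields
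$$\sum_{t\le n}\mathbb E_{\mathbb Q}(\widetilde x_t^\top M_{t-1})^2\le9nG\,\mathbb E_{\mathbb Q}\max_{t\le n}\|M_t\|^2\le36nG\,\mathbb E_{\mathbb Q}\|M_n\|^2\le36G\lambda W .$$
Applying (a) to the light part of $\delta$ gives
$$\mathbb E_{\mathbb Q}(\widetilde x_t^\top\delta)^4\le C\nu^4\,\mathbb E\|\delta\|^4\le C\nu^4m^2b^4.$$
Therefore
$$\mathrm{KL}(\mathbb Q_\Pi\|\mathbb P_\beta)\le CG\lambda W+C\nu^4m^2\lambda^2/n .$$
Pinsker's inequality, (9), (10) and $\max(1,\lambda)\le e^\lambda$ complete the proof. ∎

### 7.3 Proof of Theorem 4.2

Write $n$ for the round in question, and put $D=d/\Gamma_n$. Since $\Delta_i(\beta)\le2w$, we have $\Gamma_n\le1+2w^2\le6w^2$. Hence $D\ge1/(6c_0^2)$.

*Choice of the prior.* Let $\kappa\le1/4$ be a small universal constant, and take $c_0$ so small that $\kappa\sqrt D\ge1$. Set
$$m=\big\lfloor\min(k/2,\ \kappa\sqrt D)\big\rfloor,\qquad\lambda=\frac\kappa{11m}\min\Big\{m\log\frac{\sqrt D}m,\ \frac{\sqrt n}{w^2}\Big\},\qquad b^2=\frac\lambda n.$$
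Then $1\le m\le d/4\le|J|/2$. Using $n\ge w^4$ and $w\ge1/2$, we get
$$\frac{m^2e^{11\lambda}}D\le\kappa,\qquad\frac{w^2m\lambda}{\sqrt n}\le\kappa,\qquad b^2w^4\le\kappa,\qquad mb^2\le1.\tag{11}$$

Since $\sqrt D/m\ge4$, we have $m\log(\sqrt D/m)\ge\psi(m,D)/2$. If $m\ge k/4$, then $\psi(m,D)\ge\psi(k,D)/4$. Otherwise $m\ge\kappa\sqrt D/2$, and $\psi(m,D)\ge m\ge\kappa\psi(k,D)/2$. In both cases,
$$\rho^2:=mb^2/100\ge c\kappa^2\ell_n.\tag{12}$$

*Reduction to a pathwise regret budget.* Define a second policy. It follows the given one in round $t$ as long as $\sum_{i\le t}\Delta_i(\beta)\le100n\Gamma_n/w$, a condition that can be checked before the round. From the first violation on, it plays $\beta$ and incurs no further regret at $\beta$.

By Lemma 7.3, the second policy satisfies (b) with $G=400\Gamma_n$. It satisfies (a) with $\nu=Cw$, because $|x_t^\top u|\le\max\{h(X_tu),h(-X_tu)\}$. For $\kappa$ small, Lemma 7.5 and (11) bound the total variation distance under this policy by $0.01$.

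Let $F$ be the set of histories with no violation through round $n$. Under every parameter, the two policies induce the same measure on $F$. Markov's inequality gives $\mathbb P_\beta(F)\ge0.99$. So for the original policy and every event $E$ determined by $\mathcal H_n$,
$$\mathbb P_\beta(E)\le\mathbb P_\beta(E\cap F)+0.01\le\mathbb P_\Pi(E)+0.02.\tag{13}$$

*Admissible alternatives.* Let $\mathcal G=\{m/100\le\|\delta\|_0\le m\}$. The variable $\|\delta\|_0$ is binomial with integer mean $m$, so $m$ is its median (Kaas and Buhrman, 1980). Moreover, $\Pi(\|\delta\|_0<m/100)\le e^{-1}$. For $m\le100$ this is the bound $\Pi(\delta=0)\le e^{-m}$, and for $m>100$ it follows from Chebyshev's inequality.

Thus $\Pi(\mathcal G)\ge1/2-e^{-1}\ge0.13$. For $\delta\in\mathcal G$ we have $\rho\le\|\delta\|\le1$ and $\beta+\delta\in\Theta_k$. By (13),
$$\sup_{\delta\in\mathcal G}\mathbb P_{\beta+\delta}(E)\le0.1\quad\Longrightarrow\quad\mathbb P_\beta(E)\le1-0.13\cdot0.9+0.02<0.91.\tag{14}$$

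*Intervals.* Take $E=\{z_n^\top\beta\in I_n,\ |I_n|\le\rho/20\}$ and $\delta\in\mathcal G$. On $E$, either $I_n$ misses $z_n^\top(\beta+\delta)$ or $|z_n^\top\delta|\le\rho/20$. Under $\beta+\delta$, each of these has probability at most $0.05$. By (14) and honesty at $\beta$,
$$\mathbb P_\beta(|I_n|>\rho/20)\ge0.04.$$

*Certificates.* Take $E=\{\Delta_n(\beta)\le U_n\le w\rho^2/20\}$ and $\delta\in\mathcal G$. Let $u=(\beta+\delta)/\|\beta+\delta\|$. We have $\delta\perp\beta$, $1\le\|\beta+\delta\|^2\le2$ and $\|\mathbb E_nx_n\|\le w$. Hence
$$\Delta_n(\beta)+\Delta_n(\beta+\delta)\ge\Delta_n(\beta)+\Delta_n(u)\ge w(2-\|\beta+u\|)\ge\frac w4\|\beta-u\|^2\ge\frac{w\rho^2}8 .$$
So $E$ implies $\Delta_n(\beta+\delta)>U_n$, which has probability at most $0.05$ under $\beta+\delta$. By (14) and honesty at $\beta$,
$$\mathbb P_\beta(U_n>w\rho^2/20)\ge0.04.$$

Both claims now follow from (12). ∎

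### 7.4 Proofs of Corollaries 4.1 and 4.2

Put $\psi_0=\psi(k,d)\ge\frac12\log d$ and $t_0=(4w^2\psi_0)^2$. Under Condition 4.1, $t_0$ exceeds a large constant. For $t\ge t_0$, Theorem 4.2 applies with $\ell_t=\psi(k,d/\Gamma_t)/t$. Since $T\ge t_0^{3/2}$,
$$\sum_{t_0\le t\le T}\frac1t\ge c\log T.\tag{15}$$

*Proof of Corollary 4.1.* We have $s\le\min(k,\sqrt d)\le2\psi_0$. For $t\ge t_0$, this gives
$$w^2s\log(dt)\le t_0+\sqrt{t_0}\log t\le2t .$$
So (2) implies $\Gamma_t\le C(1+wr)$, and (15) gives the lower bound.

For the upper bound, let $\Gamma=1+wr$, $D=d/\Gamma$ and $\psi=\psi(k,D)$. Since $s\le\min(k,\sqrt D)$, we have $s\le2\psi$. Since $s^2\Gamma\le Ct_0\le CT$,
$$s\log d=2s\log(\sqrt D/s)+s\log(s^2\Gamma)\le2\psi+Cs\log T .$$
Hence the right side of (3) is at most $C\psi\log T$. ∎

*Proof of Corollary 4.2.* Every policy has $\Gamma_t\le6w^2$. Therefore
$$\psi(2s,d/\Gamma_t)\ge2s\log(1+d^\alpha/5)\ge c_\alpha s\log d .$$
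Theorem 4.2 and (15) give the lower bounds. The upper bounds follow from Theorem 4.1 and $\psi(2s,d)\le2s\log d$. ∎

### 7.5 Proof of Theorem 5.1

Let $z$ be a row of $X_t$, let $P$ be an orthogonal projection of rank $q$, and let $g$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\|Pz\|^2/4}=\mathbb Ee^{g^\top Pz/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{q/2}.$$
Summing over the rows gives $\mathbb E_te^{\|Px_t\|^2/4}\le K2^{q/2}$ for every policy. By Jensen's inequality, condition (b) of Lemma 7.5 holds with $G_t=G=4\log(eK)$, and condition (a) holds with $\nu^2=4\log_2(2K)$.

Choose the prior as in Section 7.3, with both $w^2$ and $\Gamma_n$ replaced by $\log(eK)$. Then (11) and (12) hold. Lemma 7.5 gives (13) directly, without modifying the policy, and (14) follows.

Take $E=\{z_n^\top\beta\in I_n,\ |I_n|\le c_*\rho\}$. For $\delta\in\mathcal G$, the event $E$ implies that $I_n$ misses $z_n^\top(\beta+\delta)$ or that $|z_n^\top\delta|\le c_*\|\delta\|$. So $\mathbb P_{\beta+\delta}(E)\le0.1$, and (14) gives $\mathbb P_\beta(|I_n|>c_*\rho)\ge0.04$. The claim follows from (12).

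For the played index, replace $z_n$ by $x_n$ and use $|x_n^\top\delta|\ge\min_i|(X_n\delta)_i|$. ∎
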